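# Dual Conservative Policy Update Revisited: A Counterexample and a Short Regret Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Conservative Policy Update (DCPU) is a model-based reinforcement learning algorithm that alternates two trust-region steps. Its main theorem asserts $\widetilde{\mathcal O}(\sqrt T)$ Bayes regret. That theorem cannot be proved at full strength, because it is false: DCPU has linear regret on a deterministic problem with two models and two actions. We recover the rate for a modified algorithm that keeps both trust regions. The proof is short and self-contained. One identity, symmetric in the true and sampled models, replaces the least-squares estimator, confidence sets and discretization lemma of the usual eluder-dimension analysis. Posterior sampling is a special case. We also prove the policy improvement theorem for the original DCPU in a few lines, with two corrections that we show are needed.

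## 1 Introduction

A model-based reinforcement learning (MBRL) agent learns the dynamics from the transitions it executes. Regret analyses therefore charge the agent's loss to model errors on its own trajectories. Posterior sampling (PSRL) permits this, and Osband and Van Roy [3] bound its regret in terms of the eluder dimension.

Zhang [1] proposed DCPU, which maximizes the *average* value of the plausible models within a trust region. The main guarantee, Theorem 2 of [1], gives DCPU about three times the regret bound of PSRL. Theorem 1 of [1] bounds the improvement between iterations.

The regret theorem fails because maximizing an average gives no incentive to explore (Proposition 1). With $T$ counting episodes, as in [1], its exact bound is in fact unattainable by any algorithm (Proposition 2). **Our positive results are therefore corrected statements, not the original ones.**

Theorem 2 below proves the claimed rate after two changes to DCPU. The first update is kept only if it does not lower the posterior mean value, and the second update uses a single posterior sample. Two observations keep the proof short:

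- The error of a posterior sample on past data splits into two identically distributed terms and a negligible rounding term. One exponential moment controls both main terms.
- A total variation trust region of radius $\eta$ always contains a policy that closes an $\eta$ fraction of the optimality gap.

No lemma of [1] or [3] is assumed.

## 2 Problem Formulation

### 2.1 Model-based Reinforcement Learning

States lie in a Euclidean space, and $x=(s,a)$ denotes a state-action pair. A model is a transition kernel $f(\cdot|x)$ whose mean $f(x)$ satisfies $\|f(x)\|\le C$. The true model $f^*$ is drawn from a prior $\phi$ on a class $\mathcal F$. The initial state law and the reward are known, with $|r|\le R$.

An episode has $H$ transitions. Policies range over all Markov rules $\pi(\cdot|s,h)$, and $\mathbb E_{f,\pi}$ refers to running $\pi$ in $f$. For $\gamma\in(0,1)$, put

$$V_\pi^f=\mathbb E_{f,\pi}\sum_{h=0}^H\gamma^h r(x_h),\qquad V_*^f=\max_\pi V_\pi^f,\qquad \Gamma=\sum_{h=1}^H\gamma^h.$$

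Let $V^f_{\pi,h}$ and $Q^f_{\pi,h}$ be the value functions from step $h$. We assume that all maxima are attained by measurable choices. Trust regions are defined by

$$D_f(q;\pi)=(1-\gamma)\,\mathbb E_{f,\pi}\sum_{h=0}^H\gamma^h D_{\rm TV}\big(q(\cdot|s_h,h),\pi(\cdot|s_h,h)\big).$$

**Assumption 1.** For the models $f,g$ and policies $\pi$ under consideration, and all $h$ and $x$,

$$\Big|\int V^f_{\pi,h}\,d\big(f(\cdot|x)-g(\cdot|x)\big)\Big|\le L\|f(x)-g(x)\|.$$

This is the form in which [1, Eq. (40)] uses its Lipschitz assumption. It follows from $L$-Lipschitz values whenever all models add noise with the same law.

**Assumption 2.** In each $f\in\mathcal F$ and at each $x$, the noise $\xi=s'-f(x)$ satisfies $\mathbb E e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

### 2.2 Cumulative Regret and Model Complexity

If $\pi_t$ is executed in episode $t$, then

$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathfrak R_t,\qquad \mathfrak R_t=\mathbb E\big[V_*^{f^*}-V_{\pi_t}^{f^*}\big].$$

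A point $x$ is *$\varepsilon$-independent* of $x_1,\dots,x_k$ if some $f,g\in\mathcal F$ satisfy

$$\sum_i\|f(x_i)-g(x_i)\|^2\le\varepsilon^2\quad\text{and}\quad\|f(x)-g(x)\|>\varepsilon.$$

The eluder dimension $d_E$ is the greatest length, over all $\varepsilon\ge1/T$, of a sequence in which every point is $\varepsilon$-independent of its predecessors.

Let $N$ be the size of a smallest $T^{-2}$-net of $\mathcal F$ in the norm $\sup_x\|\cdot\|$, and let $n=\log(4NT)$. These are the parameters used in [1].

## 3 Analysis of the Original Algorithm

### 3.1 The Claimed Guarantee

Before episode $t$, DCPU has a confidence set $\mathcal F_t$ of models that fit the data. It also has a distribution $\mu_t$ on that set, such as the posterior. Let $\tilde f_t$ be the mean model, with $\tilde f_t(x)=\mathbb E_{f\sim\mu_t}f(x)$, and let $\bar V_\pi=\mathbb E_{f\sim\mu_t}V_\pi^f$. The updates are

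$$q_t\in\arg\max\big\{V_q^{\tilde f_t}:D_{\tilde f_t}(q;\pi_{t-1})\le\eta_1\big\},\tag{1}$$

$$\pi_t\in\arg\max\big\{\bar V_\pi:\mathbb E_{f\sim\mu_t}D_f(\pi;q_t)\le\eta_2\big\}.\tag{2}$$

Theorem 2 of [1] asserts that the Bayes regret is at most

$$\frac{3LT}{T-1}\Big(HCd_E+8\sigma\sqrt{2nd_ET}+8\sqrt{d_E\big(4C+\sqrt{2\sigma^2\log(16T^3)}\big)}\Big)+3C+3.\tag{3}$$

### 3.2 Failure to Explore

**Proposition 1.** *For every $\gamma\in(0,1)$ there is a deterministic problem with $H=1$, two models, and uniformly Lipschitz values for all policies, on which (3) is bounded in $T\ge2$ and the following hold.*

*(a) For a suitable initial policy and all $\eta_1,\eta_2\ge0$, DCPU has Bayes regret exactly $\gamma T/2$.*

*(b) If $\eta_1+\eta_2>0$, its Bayes regret is $\Omega(T)$ for every initial policy.*

*The bound (3) also fails if (2) is approximated with any fixed number $M\ge2$ of posterior samples.*

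The faulty step is the passage from Eq. (30) to Eq. (32) of [1]. It sums confidence widths along three policies, using a lemma that applies only to points actually visited. Two of those policies are not executed, so their widths need not shrink.

## 4 Sampled Dual Conservative Policy Update

Let $\mathcal H_t$ be the history before episode $t$, including the algorithm's earlier random choices. Starting from any policy $\pi_0$, *sampled DCPU* performs the following two updates and then executes $\pi_t$.

### 4.1 Locally Greedy Update

Compute $q_t$ by (1). If its posterior mean value is below that of $\pi_{t-1}$, reset $q_t=\pi_{t-1}$. The analysis uses only that $q_t$ is determined by $\mathcal H_t$ and that

$$\mathbb E\big[V_{q_t}^{f^*}\mid\mathcal H_t\big]\ge\mathbb E\big[V_{\pi_{t-1}}^{f^*}\mid\mathcal H_t\big].\tag{4}$$

### 4.2 Conservative Exploration Update

Draw one fresh sample $f_t\sim\phi(\cdot|\mathcal H_t)$ and choose

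$$\pi_t\in\arg\max\big\{V_\pi^{f_t}:D_{f_t}(\pi;q_t)\le\eta_2\big\}.\tag{5}$$

This is the sampled form of (2) with $M=1$, the only sample size that Proposition 1 does not exclude. When $\eta_2=1$, the constraint is vacuous and the algorithm is PSRL.

## 5 Analysis

### 5.1 Policy Iterative Improvement

This subsection concerns the original updates (1)–(2). Fix $t$, and let $\omega(x)=\sup_{f,g\in\mathcal F_t}\|f(x)-g(x)\|$. Define

$$W(f,\pi)=\mathbb E_{f,\pi}\sum_{h<H}\gamma^{h+1}\omega(x_h),\qquad \omega^\pi=\mathbb E_{f\sim\mu_t}W(f,\pi),$$

and put $\epsilon=\omega^{\pi_{t-1}}$ and $\tilde\epsilon=W(\tilde f_t,\pi_{t-1})$. Let $q_t^*$ maximize the true value under the constraint in (1). Both

$$\Delta_t(\eta_1)=V^{f^*}_{q_t^*}-V^{f^*}_{\pi_{t-1}}\quad\text{and}\quad\Delta_t(\eta_2)=\bar V_{\pi_t}-\bar V_{q_t}$$

are nonnegative, since each trust region contains its center.

**Theorem 1.** *Under Assumption 1, if $f^*\in\mathcal F_t$, then*

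$$V^{f^*}_{\pi_t}-V^{f^*}_{\pi_{t-1}}\ge\Delta_t(\eta_1)+\Delta_t(\eta_2)-L\omega^{\pi_t}-2L\tilde\epsilon-\frac{4R\eta_1}{(1-\gamma)^2}.$$

*Suppose also that $D_{\rm TV}(f(\cdot|x),\tilde f_t(\cdot|x))\le K\omega(x)$ for all $f\in\mathcal F_t$ and all $x$. Then $\tilde\epsilon\le(1+2C\Gamma K)\epsilon$, so the last two terms are $O(\epsilon+\eta_1)$.*

This is Theorem 1 of [1] with two corrections, and Appendix C shows that neither can be dropped.

1. The width $\omega^\pi$ is a sum over the episode, as in [1, Eq. (40)], rather than a normalized average.
2. The constant in $O(\epsilon+\eta_1)$ depends on $K$. One may take $K=1/(2\sigma)$ for $\mathcal N(0,\sigma^2I)$ noise, and $K=\sqrt{|\mathcal S|}/2$ for a finite state space encoded by basis vectors.

### 5.2 Asymptotic Optimality Guarantee

**Theorem 2.** *Under Assumptions 1 and 2, for every prior, $\eta_1\ge0$ and $\eta_2\in(0,1]$, sampled DCPU satisfies*

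$$\mathrm{BayesRegret}(T)\le\frac{1-\eta_2}{\eta_2}\,\mathfrak R_0+\frac L{\eta_2}\Big(4\sigma\sqrt{2nd_E\Gamma T}+2HCd_E+\Gamma+\frac{4\sqrt{d_E\Gamma H}}T\Big).$$

Here $\mathfrak R_0\le2R(1+\Gamma)$ is the expected optimality gap of $\pi_0$. Assumption 1 is needed only for $(f,g,\pi)=(f_t,f^*,\pi_t)$.

**Remark 1.** For fixed $\gamma$ and $\eta_2$, the leading term has the order $L\sigma\sqrt{nd_ET}$ claimed in [1]. Taking $\eta_2=1$ and using $\Gamma\le H$ recovers the PSRL rate of [3], for known rewards and a uniform $L$, with half its leading constant.

### 5.3 Limitations

Besides changing the algorithm, Theorem 2 differs from (3) in its dependence on $\eta_2$ and $\Gamma$ and in its lower-order terms. Dependence on the horizon is unavoidable.

**Proposition 2.** *For $H\ge2$ and $T=H^2$, there are problems satisfying Assumptions 1 and 2 on which (3) is $O(H\sqrt{\log H})$, while every algorithm has Bayes regret at least $\sqrt{HT/128}=\Omega(H^{3/2})$.*

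We also use a uniform Lipschitz constant, whereas [1] states its bound with the mean of a model-dependent constant $L(f^*)$. We do not prove that version. Remark 2 in Appendix B allows the root mean square of $L(f^*)$, with a weaker bound that is still $\widetilde{\mathcal O}(\sqrt T)$. Finally, Theorem 2 makes no claim of monotone improvement.

## 6 Additional Related Work

The closest analysis is that of Osband and Van Roy [3], building on [4, 5]. It constructs least-squares confidence sets, proves their coverage with a martingale tail bound and a discretization lemma, and sums their widths. Confidence sets remain central to recent analyses [14, 15]. Other approaches use information ratios [18], optimistically weighted posteriors [19], or chaining for Gaussian process priors [16].

Our Lemma 3 replaces the confidence-set construction for arbitrary priors and sub-Gaussian noise. Its ingredients are known. The exponential moment is that of [4]. Exchangeability of the true and sampled models underlies [5], is used in [14], and is known in statistical physics as the Nishimori identity [13]. We have not found their combination through identity (8) in earlier work.

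Lemma 1 combines the simulation and performance difference lemmas [9, 10]. Lemma 2 applies the Derman–Strauch construction [11] to a mixture of policies, in the spirit of [10]. Lemma 4 is the counting argument of [3, 4], and a similar placement argument appears in [17]. The original proof of Theorem 1 invokes a theorem of Sun et al. [12], which we do not need.

The failure of greedy Bayesian learning is well known for bandits; see [6, Section 11.2] and [7, 8]. Zhang [2] also notes that expected-value maximization alone can get stuck. Proposition 1 shows that the dual update does not remove this failure.

## 7 Conclusion & Discussions

The regret theorem of DCPU is false as stated. Its rate holds once the first update is safeguarded and the second uses a single sample, and the proof needs no confidence sets. We leave open whether the safeguard (4) can be removed, and whether a first moment of the Lipschitz constant suffices.

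## A Proofs

### A.1 Proof of Proposition 1

For $b\ge2$, take states $\{0\}\cup\{s:\frac12\le|s|\le b\}$, initial state $0$, actions $\{0,1\}$, and reward $r(s,a)=s$. The two models, indexed by $\theta\in\{1,-b\}$, are

$$f_\theta(0,a)=\theta a,\qquad f_\theta(s,a)=0\quad(s\ne0).$$

A policy whose first action is $1$ with probability $p$ has value $\gamma\theta p$.

Every value function equals $s$ at $s\neq0$ and has magnitude at most $b$ at $0$, so it is $(2b+1)$-Lipschitz. Also $C=b$, $\sigma=0$ and $N\le2$. The models differ at only one point, so $d_E\le1$. Hence (3) is bounded in $T$.

Take $b=2$ and the uniform prior. Until an episode starts with action $1$, the two models fit the data equally well. So $\mu_t$ is uniform, whether it denotes the posterior or the uniform law on $\mathcal F_t$. Both objectives (1) and (2) then equal $-\gamma p/2$. Lowering $p$ by $\delta$ costs at most $\delta$ in either constraint, and therefore

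$$p_t\le\max\{0,\;p_{t-1}-\eta_1-\eta_2\}.$$

If $p_0=0$, then $p_t=0$ forever. Since $\mathbb EV_*^{f^*}=\gamma/2$, this proves (a).

For general $p_0$, no episode ever starts with action $1$ with probability at least

$$c=\prod_{t\ge1}\min\{1,t(\eta_1+\eta_2)\}>0.$$

While that action is untried, the conditional expected regret of the next episode is $\gamma(1+p_t)/2$. The Bayes regret is thus at least $c\gamma T/2$, which proves (b).

For $M$ samples, take $b=M$, $p_0=0$ and $2T\ge2^M$. Give $\theta=1$ prior probability $\rho=(2T)^{-1/M}\le\frac12$. The mean of $\theta$ is at most $-\frac12$, so (1) keeps $p=0$. The sampled update does the same unless all $M$ samples equal $1$. Whatever the true model, this happens within $T$ iterations with probability at most $T\rho^M=\frac12$. The Bayes regret is therefore at least

$$\frac{\gamma\rho T}2=\frac\gamma4(2T)^{1-1/M},$$

which eventually exceeds (3). ∎

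### A.2 Proof of Theorem 1

Substituting the definitions gives

$$V^{f^*}_{\pi_t}-V^{f^*}_{\pi_{t-1}}-\Delta_t(\eta_1)-\Delta_t(\eta_2)=\big(V^{f^*}_{\pi_t}-\bar V_{\pi_t}\big)+\big(\bar V_{q_t}-V^{f^*}_{q_t^*}\big).$$

By Lemma 1, the first bracket is at least $-L\omega^{\pi_t}$.

Every $f\in\mathcal F_t$ satisfies $\|f(x)-\tilde f_t(x)\|\le\omega(x)$. So for every $q$ feasible in (1), Lemma 1 also gives

$$\big|V_q^f-V_{\pi_{t-1}}^{\tilde f_t}\big|\le\frac{2R\eta_1}{(1-\gamma)^2}+L\tilde\epsilon.$$

Applying this to both terms of the second bracket proves the first claim.

For the second claim, $W$ is the value for the reward $\gamma\omega(x)\mathbf 1\{h<H\}$, whose value functions lie in $[0,2C\Gamma]$. Identity (6) with equal policies yields

$$W(\tilde f_t,\pi_{t-1})-W(f,\pi_{t-1})\le2C\Gamma K\,W(f,\pi_{t-1}).$$

Average over $f\sim\mu_t$. ∎

### A.3 Proof of Theorem 2

Write $\eta=\eta_2$. By (5) and Lemma 2,

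$$V^{f_t}_{\pi_t}\ge(1-\eta)V^{f_t}_{q_t}+\eta V_*^{f_t}.$$

Given $\mathcal H_t$, the policy $q_t$ is fixed and $f_t$ has the law of $f^*$. By (4), the right side therefore has expectation at least $\mathbb EV_*^{f^*}-(1-\eta)\mathfrak R_{t-1}$. Hence

$$\mathfrak R_t\le(1-\eta)\mathfrak R_{t-1}+\mathbb E\big[V^{f_t}_{\pi_t}-V^{f^*}_{\pi_t}\big].$$

Let $x_{t,h}$ be the pair visited at step $h$ of episode $t$. Summing over $t$, using $\mathfrak R_T\ge0$, and applying Lemma 1 gives

$$\eta\sum_{t=1}^T\mathfrak R_t\le(1-\eta)\mathfrak R_0+L\,\mathbb E\sum_{t=1}^T\sum_{h<H}\gamma^{h+1}\|f_t(x_{t,h})-f^*(x_{t,h})\|.$$

By Lemma 4, Jensen's inequality and Lemma 3, the last expectation is at most

$$\Gamma+2HCd_E+2\sqrt{d_E\Gamma T\,(8\sigma^2n+4H/T^3)}.$$

Use $\sqrt{a+b}\le\sqrt a+\sqrt b$ and divide by $\eta$. ∎

### A.4 Proof of Proposition 2

We use the standard two-point argument. Let the states, the actions and a uniform parameter $\theta$ lie in $\{-1,1\}$. The next state has mean $\delta\theta a$, and

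$$r(s,a)=s,\qquad\gamma=1-\frac1{2H},\qquad\delta=(8HT)^{-1/2}.$$

For any policy, the gap $G_h=|V_h(1)-V_h(-1)|$ obeys $G_h\le2+\delta G_{h+1}$, so $G_h\le4$. We may therefore take $L=2$ and $C=\sigma=1$, with $N\le2$ and $d_E\le1$. Thus (3) is $O(H\sqrt{\log H})$.

Each transition contributes $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ to the relative entropy between the two laws of the whole interaction. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Consequently, each of the $HT$ actions preceding a transition differs from $\theta$ with probability at least $\frac14$. Each such error costs $2\delta\gamma^{h+1}\ge\delta$. The Bayes regret is at least $\delta HT/4=\sqrt{HT/128}$. ∎

## B Useful Lemmas

**Lemma 1 (Simulation).** *Under Assumption 1,*

$$|V_q^f-V_\pi^g|\le\frac{2R}{(1-\gamma)^2}D_g(q;\pi)+L\,\mathbb E_{g,\pi}\sum_{h<H}\gamma^{h+1}\|f(x_h)-g(x_h)\|.$$

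*Proof.* Write $V_h=V^f_{q,h}$ and $Q_h=Q^f_{q,h}$, with $V_{H+1}=0$. Telescope $\gamma^hV_h(s_h)$ along a trajectory of $(g,\pi)$, and substitute $r(x)=Q_h(x)-\gamma\int V_{h+1}\,df(\cdot|x)$. This gives

$$V_q^f-V_\pi^g=\mathbb E_{g,\pi}\sum_{h=0}^H\gamma^h\Big[V_h(s_h)-Q_h(x_h)+\gamma\int V_{h+1}\,d\big(f(\cdot|x_h)-g(\cdot|x_h)\big)\Big].\tag{6}$$

Given $s_h$, the mean of $V_h(s_h)-Q_h(x_h)$ is $\int Q_h(s_h,\cdot)\,d(q-\pi)$. Its magnitude is at most $\frac{2R}{1-\gamma}$ times the total variation distance between the two action laws. Assumption 1 bounds the remaining term. ∎

**Lemma 2 (Trust region).** *For every model $f$, policy $q$ and $\eta\in(0,1]$, some policy $\pi$ satisfies*

$$D_f(\pi;q)\le\eta\quad\text{and}\quad V_\pi^f=(1-\eta)V_q^f+\eta V_*^f.$$

*Proof.* Let $\pi^\circ$ be optimal for $f$. If $\eta=1$, take $\pi=\pi^\circ$.

Otherwise, draw $Z\sim\mathrm{Bernoulli}(\eta)$ once. Run $\pi^\circ$ in $f$ if $Z=1$, and run $q$ if $Z=0$. Put $z_h(s)=\mathbb P(Z=1\mid s_h=s)$ and

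$$\pi(\cdot|s,h)=(1-z_h(s))\,q(\cdot|s,h)+z_h(s)\,\pi^\circ(\cdot|s,h).$$

This is the conditional law of $a_h$ given $s_h=s$ in the mixed process. By induction on $h$, running $\pi$ gives each $x_h$ the same law as that process does. The value identity follows.

At $(s,h)$, the total variation distance between $\pi$ and $q$ is at most $z_h(s)$. The state law under $q$ is the law given $Z=0$. Since $z=z_h(s_h)$ has mean $\eta$,

$$\mathbb E[z\mid Z=0]=\frac{\mathbb E[z(1-z)]}{1-\eta}\le\frac{\eta-\eta^2}{1-\eta}=\eta.$$

The weights $(1-\gamma)\gamma^h$ sum to at most one, so $D_f(\pi;q)\le\eta$. ∎

For the next two lemmas, let $(x_i,y_i)$ range over the transitions observed before episode $t$, where $y_i$ is the next state. Let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the Euclidean inner product and norm summed over these transitions, with functions evaluated at $x_i$. Set

$$B=\max_{t\le T}\|f_t-f^*\|_t^2.$$

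**Lemma 3 (Error on past data).** *Under Assumption 2, posterior samples satisfy*

$$\mathbb EB\le8\sigma^2\log(NT)+4H/T^3.\tag{7}$$

*Proof.* We may assume $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$. Let $\hat f$ be a net point nearest to $f$, and define

$$A_t(f,g)=\langle y-f,\hat g-\hat f\rangle_t-\tfrac14\|\hat g-\hat f\|_t^2.$$

The observations $y$ cancel in $A_t(f,g)+A_t(g,f)$, and expanding the square gives

$$\|g-f\|_t^2=2A_t(f,g)+2A_t(g,f)+\|(g-f)-(\hat g-\hat f)\|_t^2.\tag{8}$$

The last term is at most $HT(2/T^2)^2=4H/T^3$.

Condition on $f^*$, fix a net point $\hat g$, and put $u=\hat g-\hat f^*$. By Assumption 2, each factor

$$\exp\Big(\frac{\langle y_i-f^*(x_i),u(x_i)\rangle}{2\sigma^2}-\frac{\|u(x_i)\|^2}{8\sigma^2}\Big)$$

has conditional mean at most one given the past and $x_i$. Their product therefore has mean at most one. Summing over the $N$ possible values of $\hat f_t$ gives

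$$\mathbb E\exp\big(A_t(f^*,f_t)/(2\sigma^2)\big)\le N.$$

Given $\mathcal H_t$, the models $f^*$ and $f_t$ are independent and identically distributed. So the same bound holds for $A_t(f_t,f^*)$.

For either order of the arguments, summing over $t$ and applying Jensen's inequality gives $\mathbb E\max_tA_t\le2\sigma^2\log(NT)$. Substituting in (8) proves (7). ∎

**Lemma 4 (Error on new data).** *Let $w_{t,h}=\|f_t(x_{t,h})-f^*(x_{t,h})\|$. On every sample path,*

$$\sum_{t=1}^T\sum_{h<H}\gamma^{h+1}w_{t,h}\le\Gamma+2HCd_E+2\sqrt{d_EB\Gamma T}.$$

*Proof.* Fix $\varepsilon\ge1/T$ and start with $H+\lfloor B/\varepsilon^2\rfloor$ empty lists. Process the points with $w_{t,h}>\varepsilon$ in time order. Append $x_{t,h}$ to a list that has no entry from episode $t$ and whose entries satisfy

$$\sum_x\|f_t(x)-f^*(x)\|^2\le\varepsilon^2.$$

Such a list exists. The first requirement excludes at most $H-1$ lists. The other lists hold disjoint sets of transitions from earlier episodes, so the second requirement excludes at most $\lfloor B/\varepsilon^2\rfloor$ of them.

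The pair $(f_t,f^*)$ shows that each appended point is $\varepsilon$-independent of its predecessors. Hence no list has more than $d_E$ entries. Writing $m(\varepsilon)=\sum_{t,h}\gamma^{h+1}\mathbf 1\{w_{t,h}>\varepsilon\}$, we obtain

$$m(\varepsilon)\le d_E(H+B/\varepsilon^2)\qquad(\varepsilon\ge1/T).\tag{9}$$

Also $m(\varepsilon)\le\Gamma T$ for every $\varepsilon$. The sum to be bounded equals

$$\int_0^{2C}m(\varepsilon)\,d\varepsilon\le\Gamma+2HCd_E+\int_0^\infty\min\{\Gamma T,d_EB/\varepsilon^2\}\,d\varepsilon,$$

and the last integral is $2\sqrt{d_EB\Gamma T}$. ∎

**Remark 2.** Suppose Assumption 1 holds with a model-dependent constant $L(f)$. Integrating $2\varepsilon\,m(\varepsilon)$ with (9) gives

$$\sum_{t,h}\gamma^{h+1}w_{t,h}^2\le S:=\Gamma/T+4HC^2d_E+2d_EB\log\max\{1,2CT\}.$$

Each $f_t$ has the law of $f^*$. By Cauchy–Schwarz, the term $\mathbb E\sum_{t,h}L(f_t)\gamma^{h+1}w_{t,h}$ that now arises in A.3 is at most $\sqrt{\Gamma T\,\mathbb E[L(f^*)^2]\,\mathbb ES}$.

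## C Additional Counterexamples

**Normalized widths do not suffice in Theorem 1.** In A.1, take $b=2$, $\mu_t(\theta=1)=0.9$, $p_{t-1}=0$, $\eta_1=0$ and $\eta_2=1$. Then $\epsilon=0$, $p_t=1$, and the normalized width of $\pi_t$ is $3(1-\gamma)$. If the true parameter is $-2$, the normalized statement with $L=5$ reads

$$-2\gamma\ge0.7\gamma-15(1-\gamma).$$

This fails for $\gamma$ near one.

**The dependence on $K$ cannot be omitted.** Take $H=4$, $0<\delta\le\frac12$, initial state $-1$, actions $\{0,1\}$, and $\theta=\pm1$ uniform. The transitions are

$$-1\to\theta\delta,\qquad\pm\delta\to3,\qquad0\to2+\theta,\qquad1,3\to4,\qquad2\to6,\qquad4\to6+\theta a.$$

States $5,6,7$ are absorbing. The reward is $1$ at state $7$, $-1$ at state $5$, and zero elsewhere. In both models and in their mean, every value function is constant on $\{-\delta,0,\delta\}$. Hence $L$ is independent of $\delta$.

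Let $\pi_{t-1}$ always play $0$, so that $\epsilon=2\gamma\delta$, and let $\eta_1=\eta_2=0$. Both objectives vanish identically, so $\pi_t=q_t=\pi_{t-1}$ is a valid update. The mean model never visits state $4$, so $q_t^*$ is unconstrained there. For $\theta=1$ we get $\Delta_t(\eta_1)=\gamma^4$, and a bound independent of $K$ would give $0\ge\gamma^4-O(\delta)$.

**Corollary 1 of [1] fails.** That corollary asserts that some $\eta_2$ yields improvement at least $\Delta_t(\eta_1)$. In Proposition 1(a) with $\theta=1$ and $\eta_1>0$, we have $\Delta_t(\eta_1)>0$, but the improvement is zero for every $\eta_2$.

**The later algorithm of [2] also fails.** It has an infinite horizon and replaces (1) by unconstrained optimization in a least-squares model. Modify A.1, with $b=2$ and the uniform prior, so that nonzero states lead to a separate absorbing state with zero reward.

Every policy then has value $\theta k(\pi)$, where $k(\pi)\ge0$ vanishes exactly when $\pi$ never plays action $1$ at state $0$. While that action is untried, $f_{-2}$ is a least-squares minimizer. With this permitted choice, both updates select $k=0$, and the Bayes regret is again $\gamma T/2$.
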